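\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tN}{\widetilde N}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{Learning a Hawkes Network from a Single Outbreak:\\ Quasi-Analyticity Is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the network of mutual excitations in a non-stationary Hawkes process can be learned from one outbreak, that is, from a single trajectory whose rates grow exponentially. Suppose that the $k$th derivatives of the unknown baselines and kernels are $O(L^kM_k)$, and let $I(T)=\sum_{k\le T}M_{k-1}/M_k$. For networks in which every edge carries a net flow in one direction, we prove that recovery on $n$ nodes by time $T$ is possible if $I(T)\ge C\log n$ and impossible if $I(T)\le c\log n$. The weight of a one-way edge has minimax error of order $I(T)^{-1/2}$. By the Denjoy--Carleman theorem, consistent learning is therefore possible exactly when the smoothness class is quasi-analytic. Analytic environments require $T=n^{\Theta(1)}$, and for Gevrey environments an infinitely long record does not suffice. The net flow condition cannot be dropped: a balanced two-way edge can remain undetectable forever, even in an analytic environment.
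\end{abstract}

\section{Introduction}

When a disease spreads through a collection of regions, one would like to know which regions infect which. Multivariate Hawkes processes \cite{hawkes} are a standard model for this question. The main difficulty is that transmission changes with the seasons, with behavior and with policy. A rise in cases at one site may come from a neighbor, or from a change in local conditions.

Mossel and Sridhar \cite{ms} showed that the two explanations can be separated. They allow time-varying baselines and kernels that are not shift-invariant, and they recover a sparse dependency graph on $n$ nodes in time $\mathrm{polylog}(n)$. Their result assumes \emph{stability}, which keeps the reproduction number below one at all times. This excludes the growth phase of an epidemic, when the network is most needed. Since an outbreak produces exponentially many events, one might expect it to make learning easier. We show that it makes learning much harder, and we determine by how much.

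\emph{Contributions.} We measure the smoothness of the environment (the baselines and kernels) by a sequence $(M_k)$ that bounds its derivatives. Up to constant factors, the information that the first $T$ time units of an outbreak carry about an edge is
\begin{equation}\label{eq:I}
I(T):=\sum_{k=1}^{T}\frac{M_{k-1}}{M_k}.
\end{equation}
We give an efficient algorithm that recovers the network, with directions, once $I(T)\ge C\log n$, and we show that no method succeeds when $I(T)\le c\log n$. The series \eqref{eq:I} is the one in the Denjoy--Carleman theorem. Thus the boundary between learnable and unlearnable outbreaks is the classical boundary of quasi-analyticity. The lower bounds satisfy every assumption of \cite{ms} other than stability, so the theorem of \cite{ms} fails without stability for every observation time.

Here is a heuristic explanation of \eqref{eq:I}. At time $k$ the rates are $e^{\Theta(k)}$, so random fluctuations have relative size $e^{-\Theta(k)}$. The environment can oscillate with this tiny amplitude at frequencies up to about $M_k/M_{k-1}$, and it can hide anything that happens at lower frequencies. At frequency $f$, a one-way edge creates a correlation of order $1/f$ between the fluctuations of its endpoints. Summing $1/f^2$ over the frequencies that remain gives $M_{k-1}/M_k$.

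\emph{Related work.} The closest work is \cite{ms}. We take from it the model, and the observation that an antisymmetric statistic of two nodes measures $w_{ji}\lambda_i-w_{ij}\lambda_j$. Other finite-sample guarantees for Hawkes networks include \cite{hansen,cai}, and \cite{link} shows that time $\Theta(\log n)$ is optimal for weakly coupled stationary networks. These results concern stable processes. Delattre and Fournier \cite{df} estimate the edge density of a random network in the supercritical regime, with time-homogeneous parameters. Confounding by a varying background is studied in \cite{chen}, and it is discussed for transient supercritical episodes in \cite{sornette}. We know of no earlier characterization of network recovery in a supercritical process with an unknown time-varying environment.

It is known in other settings that growth can conceal parameters. Lockhart \cite{lockhart} showed that little beyond the offspring mean and variance can be estimated from the generation sizes of one Galton--Watson process. Reconstructing a network from deterministic epidemic curves is ill-conditioned \cite{prasse}.

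Our algorithm removes local polynomial trends, an idea that \cite{bms} uses to detect change points. Here the degree must grow with time. The statistic is a block of the Legendre expansion of L\'evy's area \cite{fh}, and it is a relative of the imaginary coherency used in neuroscience \cite{nolte}.

\emph{Notation.} We write $\cF_t$ for the natural filtration, $W=(w_{ij})$ for the weight matrix, and $d\tN_i=dN_i-\lambda_i\,dt$. Inequalities between vectors or matrices are entrywise. The horizon $T$ is a positive integer or $\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$, $\kappa$ and $(M_k)$, defined below, and may change from line to line.

\emph{Organization.} Section~\ref{sec:models} gives the model and the main results. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes. Supporting results are proved in the Appendix.

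\section{Models and results}\label{sec:models}

\subsection{Hawkes processes in an outbreak}

The point processes $N_1,\dots,N_n$ start at time $0$ and have rates
\begin{equation}\label{eq:model}
\lambda_i(t)=\mu_i(t)+\sum_{j=1}^n w_{ij}\int_{[0,t)}\phi_{ij}(t,s)\,dN_j(s).
\end{equation}
The baselines $\mu_i$, kernels $\phi_{ij}$ and weights $w_{ij}\ge0$ are deterministic and unknown. Distinct nodes $i,j$ are \emph{adjacent} in the dependency graph if $w_{ij}+w_{ji}>0$. Fix constants $L,\kappa\ge2$.

\begin{assumption}[Regularity]\label{as:reg}
For all $i,j$ and $t\ge s\ge0$, we have $\mu_i\ge1/L$, $|\mu_i'|\le L\mu_i$, $0<\phi_{ij}\le1$, $\phi_{ij}(s,s)=1$, $|\partial_t\phi_{ij}|\le L\phi_{ij}$ and $\sum_jw_{ij}\le L$.
\end{assumption}

These conditions follow from those of \cite{ms} and do not restrict the reproduction number to be below one. To describe higher derivatives, fix numbers $\omega_k$ with $1\le\omega_1\le\omega_2/2\le\omega_3/3\le\cdots$, and set $M_0=1$ and $M_k=\omega_1\cdots\omega_k$. This is the usual requirement that $M_k/k!$ be log-convex. It gives
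\begin{equation}\label{eq:M}
M_k\ge k!,\qquad \binom{p+q}{p}M_pM_q\le M_{p+q},\qquad I(T)=\sum_{k\le T}\frac1{\omega_k}\le1+\log T.
\end{equation}

\begin{assumption}[Smoothness]\label{as:smooth}
For all $p,q\ge0$, $|\mu_i^{(p)}|\le L^{p+1}M_p$ and $|\partial_t^p\partial_s^q\phi_{ij}|\le L^{p+q}M_{p+q}$.
\end{assumption}

The choice $M_k=k!$ gives analytic environments, and $M_k=(k!)^s$ with $s>1$ gives the Gevrey classes. A class is \emph{quasi-analytic} if none of its nonzero members vanishes to infinite order at a point. The Denjoy--Carleman theorem \cite[Theorem 19.11]{rudin} states that this holds if and only if $I(\infty)=\infty$. We use that theorem only to interpret our results.

The next assumption replaces stability. It says that rates grow exponentially and that neighbors have comparable rates.

\begin{assumption}[Outbreak]\label{as:out}
For every $t_0\ge0$, the following holds with probability at least $1-\kappa ne^{-t_0/\kappa}$. For all $s,t\ge t_0$ with $|t-s|\le2$, and all $i,j$ that are equal or adjacent,
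\[
\lambda_i(t)\ge e^{t/\kappa}\qquad\text{and}\qquad\lambda_i(t)\le\kappa\lambda_j(s).
\]
\end{assumption}

For a fixed strongly connected network, it is enough to reverse the stability inequality. The proof is in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:out}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:smooth} hold and that $W$ is irreducible. Suppose there are $\tau,\eta>0$ such that $\sum_jw_{ij}\int_{t-\tau}^t\phi_{ij}(t,s)\,ds\ge1+\eta$ for all $i$ and $t\ge\tau$. Then Assumption~\ref{as:out} holds for some $\kappa$, which may depend on the network.
\end{proposition}

Finally, define the \emph{net flow} from $i$ to $j$ by $F_{ij}(t):=w_{ji}\lambda_i(t)-w_{ij}\lambda_j(t)$.

\begin{assumption}[Net flow]\label{as:flow}
The dependency graph has an orientation $G^*$ with the following property. For every $t_0\ge0$, with probability at least $1-\kappa ne^{-t_0/\kappa}$, each edge $i\to j$ of $G^*$ satisfies $F_{ij}(t)\ge\lambda_i(t)/\kappa$ for all $t\ge t_0$.
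\end{assumption}

An edge is \emph{one-way} if $w_{ji}>0=w_{ij}$. If all edges are one-way and have weight at least $1/\kappa$, then Assumption~\ref{as:flow} holds surely and $G^*$ is the directed causal graph. Self-excitation and cycles of length three or more are allowed in this case. The assumption also allows two-way edges whose flows do not balance.

\subsection{Learning from one outbreak}

\begin{theorem}[Recovery]\label{thm:upper}
Suppose that Assumptions~\ref{as:reg}--\ref{as:flow} hold and that the process is observed on $[0,T]$, with $T<\infty$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} returns $G^*$ with probability at least $1-Cn^2e^{-cI(T)}$.
\item[(b)] For each one-way edge $i\to j$ and $1\le x\le\sqrt{I(T)}$, its estimate $\widehat w_{ji}$ satisfies
\[
\p\big(|\widehat w_{ji}-w_{ji}|\ge x/\sqrt{I(T)}\big)\le Cx^{-2}+Cne^{-cI(T)}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Impossibility]\label{thm:lower}
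Let $L$ and $\kappa$ be large enough in terms of $(M_k)$, and consider the models that satisfy Assumptions~\ref{as:reg}--\ref{as:flow}.
\begin{enumerate}
\item[(a)] Let $n\ge3$. For every estimator based on $[0,T]$, there is a model under which it returns $G^*$ with probability at most $\exp(-cne^{-CI(T)})$.
\item[(b)] Let $n=3$. Every estimator of the weight of a given one-way edge has error at least $c/\sqrt{I(T)}$ with probability at least $1/8$ under some model.
\item[(c)] If $I(\infty)<\infty$, there are two priors on three-node models under which the laws of the entire trajectory on $[0,\infty)$ are mutually absolutely continuous. Under the first, nodes $1$ and $2$ are not adjacent. Under the second, $w_{21}=1/8$.
\end{enumerate}
\end{theorem}

Together, the theorems show that \emph{consistent recovery is possible if and only if the class is quasi-analytic}. For fixed $L$ and $\kappa$, they give the following optimal orders.
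\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Environment & Order of $I(T)$ & Time to recover $G^*$ & Error in a weight\\\hline
Analytic, $\omega_k=k$ & $\log T$ & $n^{\Theta(1)}$ & $(\log T)^{-1/2}$\\
$\omega_k=k\log(ek)$ & $\log\log T$ & $\exp(n^{\Theta(1)})$ & $(\log\log T)^{-1/2}$\\
Gevrey, $\omega_k=k^s$ with $s>1$ & $1$ & never & does not vanish
\end{tabular}
\end{center}
The total number of events is $\mathsf N=e^{\Theta(T)}$. So even in an analytic environment, the best possible error is of order $(\log\log\mathsf N)^{-1/2}$.

In the stable case, \cite{ms} detects edges with zero net flow by counting triples of events. Our last result shows that no statistic can do this in an outbreak, so Assumption~\ref{as:flow} cannot be removed.

\begin{theorem}[Balanced edges]\label{thm:bal}
Let $M_k=k!$, and let $L$ and $\kappa$ be large enough. For $\theta\in[0,1/8]$ there are priors on three-node models that satisfy Assumptions~\ref{as:reg}--\ref{as:out} and have $w_{12}=w_{21}=\theta$, such that the laws $P_\theta$ of the entire trajectory on $[0,\infty)$ satisfy $\mathrm{TV}(P_\theta,P_0)\to0$ as $\theta\to0$.
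\end{theorem}

In particular, there is a fixed $\theta>0$ for which the two error probabilities of every test for this edge sum to at least $0.99$, however long the process is observed.

\section{Estimation algorithm}\label{sec:alg}

\subsection{Removing the trend}

Let $c_0>0$ be a small constant. Divide $[k,k+1)$ into $\lceil\omega_k/(c_0k)\rceil$ \emph{windows} of equal length $\ell=\ell_k$, and set $\epsilon=\epsilon_k:=\ell_k/k$. Then $\ell\le c_0$ and $c_0/(2\omega_k)\le\epsilon\le c_0/\omega_k$. On a window $J=[t_J,t_J+\ell)$, let $p_0,p_1,\dots$ be the Legendre polynomials, orthonormal in $L^2(J)$ with positive leading coefficients. Define
\[
X_{i,d}:=\int_Jp_d\,dN_i,\qquad k\le d\le2k.
\]
These coefficients ignore polynomial trends of degree less than $k$. The window is short enough that the predictable trend, although exponentially large, is within distance $1$ of such a polynomial (Lemma~\ref{lem:trend}).

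\subsection{Analysis of signed areas}

Let $q_d(t):=\int_{t_J}^tp_d$. The classical identity $(2d+1)P_d=P_{d+1}'-P_{d-1}'$ for Legendre polynomials gives, for $d\ge1$,
\begin{equation}\label{eq:q}
q_d=\alpha_dp_{d+1}-\alpha_{d-1}p_{d-1},\qquad\alpha_d:=\frac{\ell}{2\sqrt{(2d+1)(2d+3)}}.
\end{equation}
Over a short window, an edge $i\to j$ adds roughly $w_{ji}N_i[t_J,t)$ to the rate of $j$. Since integration acts by \eqref{eq:q}, this makes $X_{i,d}$ positively correlated with $X_{j,d+1}$ and negatively correlated with $X_{j,d-1}$. We therefore use the signed area
\[
\Delta_{ij}(J):=\sum_{d=k}^{2k-1}\big(X_{i,d}X_{j,d+1}-X_{i,d+1}X_{j,d}\big).
\]
Its conditional mean is nearly that of $w_{ji}U_i(J)-w_{ij}U_j(J)$ (Lemma~\ref{lem:mom}), where
\[
U_i(J):=\int_JK\,dN_i,\qquad K:=\sum_{d=k}^{2k-1}(p_{d+1}q_d-p_dq_{d+1}).
\]
By \eqref{eq:q} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:K}
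\int_JK=2\sum_{d=k}^{2k-1}\alpha_d\ge\frac\ell4,\qquad\int_J|K|\le2\sqrt2\,k\alpha_{k-1}\le\ell.
\end{equation}

\subsection{Algorithm description}

Let $\widehat\lambda_i:=\max\{1,N_i[k-1,k)\}$. Summing over the windows in $[k,k+1)$, set
\[
D_{ij}(k):=\frac{\epsilon_k}{(\widehat\lambda_i\widehat\lambda_j)^{1/2}}\sum_J\Delta_{ij}(J),\qquad
\overline U_{ij}(k):=\frac{\epsilon_k}{(\widehat\lambda_i\widehat\lambda_j)^{1/2}}\sum_JU_i(J).
\]
Call an integer $k$ \emph{usable} if $I(T)+1\le k<T$ and $\omega_k\le k^2$. The terms with $\omega_k>k^2$ contribute at most $2$ to $I(T)$. By \eqref{eq:M}, when $I(T)$ is large we therefore have
\begin{equation}\label{eq:usable}
c_0I(T)/4\le\sum_{k\text{ usable}}\epsilon_k\le c_0I(T).
\end{equation}

\begin{algo}[Learning from an outbreak]\label{alg}
The parameters are $c_0$, a large constant $B$, and the threshold $h=1/(32\kappa^3)$.
\begin{enumerate}
\item Split the usable integers into consecutive blocks, each with $\sum\epsilon_k\in[B,B+1]$. Discard an incomplete last block.
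\item For each ordered pair $i\ne j$ and each block, compute the score $\sum D_{ij}(k)/\sum\epsilon_k$, where the sums run over the block.
\item Return the graph of those $i\to j$ whose score exceeds $h$ in more than half of the blocks.
\item Return $\widehat w_{ji}:=\sum D_{ij}(k)/\sum\overline U_{ij}(k)$, where the sums run over all usable $k$. Use $0$ if the denominator vanishes.
\end{enumerate}
\end{algo}

The algorithm takes $O(T\mathsf N+n^2T^3)$ arithmetic operations. As in \cite{ms}, the decision about a pair uses only the events of that pair, so the other nodes may be unobserved.

\section{Analysis of Algorithm~\ref{alg}}\label{sec:analysis}

Call a window $J\subset[k,k+1)$ \emph{good} if, for all nodes $i$, all $j$ adjacent to $i$, and all edges $i\to l$ of $G^*$,
\[
\lambda_i\ge e^{k/\kappa},\qquad\lambda_j\le\kappa\lambda_i,\qquad\frac1{2\kappa}\le\frac{\widehat\lambda_i}{\lambda_i}\le2\kappa,\qquad N_i[0,t_J)\le e^{3Lk},\qquad F_{il}(t_J)\ge\frac{\lambda_i}\kappa.
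\]
Here and in the lemmas below, $\lambda_i$ without an argument means $\lambda_i(t_J)$. Goodness is determined by $\cF_{t_J}$. The following three lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:good}
With probability at least $1-Cne^{-cI(T)}$, every window with usable $k$ is good.
\end{lemma}

In the next two lemmas, $c_0$ is sufficiently small, $k$ is usable and sufficiently large in terms of $c_0$, and $J$ is good. Expectations are conditional on $\cF_{t_J}$, and the constants do not depend on $c_0$.

\begin{lemma}\label{lem:trend}
The function $m_i(t):=\E\lambda_i(t)$ is within $1$ of a polynomial of degree less than $k$, uniformly on $J$. Consequently $\sum_{d=k}^{2k}(\E X_{i,d})^2\le1$.
\end{lemma}

\begin{lemma}\label{lem:mom}
Let $i\ne j$ and $\rho:=\sqrt{\lambda_i\lambda_j}$. Then
\begin{align*}
\big|\E[\Delta_{ij}-w_{ji}U_i+w_{ij}U_j]\big|&\le C\epsilon\ell\rho,&\Var\Delta_{ij}&\le Ck\rho^2,\\
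\Big|\E U_i-\lambda_i\int_JK\Big|&\le C\ell^2\lambda_i,&\Var U_i&\le Ck\lambda_i.
\end{align*}
\end{lemma}

The first bound shows that indirect paths and common parents contribute less than a direct edge by a factor of order $\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $I(T)$ exceeds a large constant, since otherwise the claims are trivial. Replace the contribution of each window to $D_{ij}$ by zero if the window is not good. By Lemma~\ref{lem:good}, this changes nothing outside an event of probability $Cne^{-cI(T)}$. Split each contribution into its conditional mean given $\cF_{t_J}$ and a martingale difference. By Lemma~\ref{lem:mom}, the latter has conditional variance at most $C\epsilon^2k=C\epsilon\ell$.

Let $J$ be good. If $i\to j$ is in $G^*$, then $\lambda_i$ and $\lambda_j$ are within a factor $\kappa$ of $\rho$. For small $c_0$, Lemma~\ref{lem:mom} and \eqref{eq:K} give
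\[
\E[\Delta_{ij}\mid\cF_{t_J}]\ge F_{ij}(t_J)\int_JK-C\ell^2\rho\ge\frac{\ell\rho}{8\kappa^2}.
\]
The conditional mean of the contribution is then at least $2h\epsilon\ell$. If $j\to i$ is in $G^*$, it is negative, because $\Delta_{ij}=-\Delta_{ji}$. If $i$ and $j$ are not adjacent, it is at most $C\epsilon^2\ell\le h\epsilon\ell/2$.

The windows in $[k,k+1)$ have total length $1$. So when all windows are good, the predictable part of each block score is at least $2h$ if $i\to j$ is in $G^*$, and at most $h/2$ otherwise. Given the past at the start of a block, the martingale part of its score has variance at most $C/B$. Choose $B$ so that this part has absolute value at least $h/2$ with conditional probability at most $1/16$. If there are $b$ blocks, the probability that this happens in at least half of them is at most $2^b16^{-b/2}=2^{-b}$. By \eqref{eq:usable}, $b\ge cI(T)$. A union bound over pairs proves (a).

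For (b), apply the same truncation and decomposition to $\sum_k(D_{ij}(k)-w_{ji}\overline U_{ij}(k))$. Its predictable part is at most $C\sum_k\epsilon_k^2\le C$ in absolute value, and its martingale part has variance at most $CI(T)$. For the denominator $\sum_k\overline U_{ij}(k)$, the predictable part is at least $cI(T)$ when all windows are good, and the martingale part again has variance at most $CI(T)$. Chebyshev's inequality, applied to both sums, proves (b).
\end{proof}

\section{Lower bounds}\label{sec:lower}

We build models in which the edge has no effect on the mean rates. We then add a small random perturbation to the environment, which hides the effect of the edge on the fluctuations at low frequencies.

\subsection{A random environment}

The perturbation is built from the functions in the next lemma, which is proved in Appendix~\ref{app:mask}.

\begin{lemma}\label{lem:mask}
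Let $\eta_0>0$. There are countably many smooth functions $\psi_a\ge0$ and finite measures $c_a$ on $[0,\infty)$, each with an integer level $k(a)\ge1$, with the following properties. Write $c_a(f)=\int f\,dc_a$ and $\cP_kf(t):=e^{t/2}\sum_{k(a)=k}c_a(f)\psi_a(t)$. Constants may depend on $\eta_0$.
\begin{enumerate}
\item[(i)] For $t\ge0$ and $p\ge0$, $\sum_a|\psi_a^{(p)}(t)|\le\eta_08^pM_p$ and $\sum_a\psi_a(t)\le\eta_0e^{-t/4}$.
\item[(ii)] $\sum_{k(a)=k}c_a(1)\le Ce^{-k/5}$.
\item[(iii)] The operator $\cP:=\sum_k\cP_k$ is bounded on $L^2[0,\infty)$.
\item[(iv)] Let $f$ take values in a Hilbert space, with $\|f(t)\|\le1$ and $\|f(t)-f(s)\|\le|t-s|^\gamma$. For $k_1\ge1$ and $T\le\infty$,
\[
\int_0^T\Big\|f-\sum_{k=k_1}^T\cP_kf\Big\|^2dt\le
\begin{cases}C(k_1+I(T))&\text{if }\gamma=1/2,\\ Ck_1&\text{if }\gamma=1.\end{cases}
\]
\end{enumerate}
\end{lemma}

Let $\xi_1$ and $\xi_2$ be independent copies of $\sum_a\zeta_a\psi_a$, where the $\zeta_a$ are independent with density $\pi(x)\propto(1-x^2)^2$ on $[-1,1]$. This is our prior on the environment.

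\subsection{A three-node network}

Node $0$ is an autonomous supercritical source. Its rate is $\lambda_0=1+2A$, where
\[
A(t):=\int_{[0,t)}e^{-(t-s)}dN_0(s),\qquad Z(t):=\int_{[0,t)}e^{-(t-s)/4}dN_0(s),\qquad Y:=1+Z-A.
\]
Nodes $1$ and $2$ interact through the kernel $e^{-(t-s)}$ and the matrix $W_\theta:=\frac12\Id+\theta S$, where $0\le\theta\le1/8$. We take
\[
S=\begin{pmatrix}0&0\\1&0\end{pmatrix}\text{ for Theorem~\ref{thm:lower}},\qquad S=\begin{pmatrix}0&1\\1&0\end{pmatrix}\text{ for Theorem~\ref{thm:bal}}.
\]
In this section, vectors are indexed by $\{1,2\}$. Let $\Phi f(t):=\int_0^te^{-(t-s)}f(s)\,ds$, and define
\begin{equation}\label{eq:gadget}
m_i:=1+\tfrac14Z+\xi_iY,\qquad\nu:=m-W_\theta\Phi m,\qquad\lambda(t):=\nu(t)+W_\theta\int_{[0,t)}e^{-(t-s)}dN(s).
\end{equation}
Given $\xi$ and the whole path of $N_0$, the pair $(N_1,N_2)$ is a Hawkes process with baseline $\nu$. Put $\Gamma:=\Id-W_\theta$, so that $\|e^{-\Gamma x}\|\le e^{-3x/8}$. Then
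\begin{equation}\label{eq:u}
\lambda=m+W_\theta u,\qquad u(t):=\int_{[0,t)}e^{-(t-s)}\big(dN(s)-m(s)ds\big)=\int_{[0,t)}e^{-\Gamma(t-s)}d\tN(s).
\end{equation}
The last equality holds because $du=-\Gamma u\,dt+d\tN$. In particular, the conditional mean rate is $m$ for every $\theta$.

Let $\cG_R$ be the event that, for some $\Lambda\in[1/R,R]$, we have $|e^{-t}A(t)-\Lambda|\le Re^{-t/4}$ for all $t\ge0$. The next lemma is proved in Appendix~\ref{app:gadget}.

\begin{lemma}\label{lem:gadget}
Let $\eta_0$ be small enough. For every $\theta$, every value of $\xi$, and either choice of $S$, this model has the form \eqref{eq:model} with $w_{10}=w_{20}=1/4$ and with kernels that decrease in $t$. It satisfies Assumptions~\ref{as:reg}--\ref{as:out} with constants that depend only on $(M_k)$. Moreover $\p(\cG_R)\to1$ as $R\to\infty$. On $\cG_R$, with constants depending on $R$,
\begin{equation}\label{eq:GR}
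ce^t\le Y(t)\le Ce^t,\qquad|Y'(t)|\le Ce^t,\qquad\nu_i(t)\ge ce^t,\qquad\big|e^{-t}m_i(t)-\tfrac25\Lambda\big|\le Ce^{-t/4}.
\end{equation}
\end{lemma}

These models are sparse and have $w_{ii}-w_{ij}\ge1/4$ for $i\ne j$. They therefore meet all the assumptions of \cite{ms} except stability. Let $P_\theta^T$ be the law of the three processes on $[0,T]$, averaged over $\xi$.

\subsection{One-way edges}

Write $\aff(P,Q):=\int\sqrt{dP\,dQ}$ for the Hellinger affinity. It is jointly concave, it does not decrease under a common Markov kernel, and $1-\mathrm{TV}(P,Q)\ge\aff(P,Q)^2/2$. Poisson processes with positive rates $r$ and $r'$ have affinity $\exp(-\frac12\int(\sqrt r-\sqrt{r'})^2)$, and their laws are equivalent when this integral is finite \cite{brown}.

\begin{lemma}\label{lem:aff}
Take the one-way choice of $S$. For each $\beta\in(0,1)$ there is $C_\beta$ such that, for all $\theta,\theta'\in[0,1/8]$ and all $T\le\infty$ with $I(T)<\infty$,
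\[
\aff(P_\theta^T,P_{\theta'}^T)\ge(1-\beta)\exp\big(-C_\beta(\theta-\theta')^2I(T)\big).
\]
If $I(\infty)<\infty$, then $P_\theta^\infty$ and $P_{\theta'}^\infty$ are mutually absolutely continuous.
\end{lemma}

\begin{proof}
The law of $(N_0,\xi_1,N_1)$ does not depend on $\theta$, and this triple is independent of $\xi_2$. Given both, $N_2$ arises from a Poisson process of immigrants by attaching self-excitation clusters \cite{oakes}. The law of the clusters depends on neither $\theta$ nor $\xi$. By \eqref{eq:gadget} and \eqref{eq:u}, the immigrants have rate
\[
r_{\theta,\xi_2}=(\Id-\tfrac12\Phi)m_2+\theta u_1=(\Id-\tfrac12\Phi)\big(1+\tfrac14Z+\xi_2Y+\theta v\big)\ge\nu_2,
\]
where
\[
v(t):=(\Id-\tfrac12\Phi)^{-1}u_1(t)=\int_{[0,t)}\Big(1+\frac{t-s}2\Big)e^{-(t-s)/2}d\tN_1(s).
\]
A change in $\theta$ can thus be offset by shifting $\xi_2$ along an approximation to $v/Y$.

Condition on $\xi_1$ and on a path $N_0\in\cG_R$. The It\^o isometry and \eqref{eq:GR} give $\E v(t)^2\le Ce^t$ and $\E(v(t+x)-v(t))^2\le Cxe^t$ for $0\le x\le1$. Regard $f:=e^{t/2}v/Y$ as a function with values in $L^2(\p)$. A constant multiple of $f$ satisfies the hypothesis of Lemma~\ref{lem:mask}(iv) with $\gamma=1/2$. Set
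\[
\xi^*:=\sum_{k_1\le k(a)\le T}c_a(f)\psi_a.
\]
Then $v-Y\xi^*=Ye^{-t/2}(f-\sum_{k=k_1}^T\cP_kf)$, and parts (iv) and (ii) give
\[
\E\int_0^Te^{-t}(v-Y\xi^*)^2dt\le C(k_1+I(T)),\qquad\E\sum_{k(a)\ge k_1}|c_a(f)|\le Ce^{-k_1/5}.
\]

Now condition on $N_1$ as well. Shifting $\pi$ by $y$ changes it by at most $C|y|$ in total variation. We can therefore couple two draws $\xi_2,\xi_2'$ from the prior, coordinate by coordinate, so that
\begin{equation}\label{eq:couple}
\xi_2'=\xi_2+(\theta-\theta')\xi^*
\end{equation}
except with probability $C\sum_{k(a)\ge k_1}|c_a(f)|$. Choose $R$ large, then $k_1$ large, and apply Markov's inequality, noting that $I(T)\ge1/\omega_1$. With overall probability at least $1-\beta$, the event $\cG_R$ holds, \eqref{eq:couple} holds, and $\int_0^Te^{-t}(v-Y\xi^*)^2dt\le C_\beta I(T)$.

On this event, $r_{\theta,\xi_2}-r_{\theta',\xi_2'}=(\theta-\theta')(\Id-\frac12\Phi)(v-Y\xi^*)$. Both rates are at least $ce^t$, and $\Phi$ is bounded on $L^2([0,T],e^{-t}dt)$ uniformly in $T$. Hence
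\[
\int_0^T\big(\sqrt{r_{\theta,\xi_2}}-\sqrt{r_{\theta',\xi_2'}}\big)^2dt\le C_\beta(\theta-\theta')^2I(T).
\]
Joint concavity gives the affinity bound. If $T=\infty$ and $I(\infty)<\infty$, the two conditional laws are equivalent on the same event. A $P_{\theta'}^\infty$-null set therefore has $P_\theta^\infty$-probability at most $\beta$, for every $\beta$. Exchanging $\theta$ and $\theta'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All edges are one-way, so Assumption~\ref{as:flow} holds when $\kappa\ge16$ and $\theta\in\{0\}\cup[1/16,1/8]$. Part (c) is Lemma~\ref{lem:aff} with the values $0$ and $1/8$.

For (b), take $\theta=1/8$ and $\theta'=1/8-2c/\sqrt{I(T)}$. For small $c$, we have $\theta'\ge1/16$ and the affinity is at least $0.8$. The two errors of any test then sum to at least $0.32$. Applying this to the test that selects the value nearer to the estimate gives (b).

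For (a), take $\lfloor n/3\rfloor$ independent copies of the network. Give them independent environments and independent uniform values $\theta\in\{0,1/8\}$, and make the remaining nodes isolated copies of node $0$. Assumption~\ref{as:out} holds by a union bound. The Bayes error for one copy is at least $\frac14\aff(P_0^T,P_{1/8}^T)^2\ge ce^{-CI(T)}$. The posterior factorizes over the copies, so the average success probability of any estimator is at most $(1-ce^{-CI(T)})^{\lfloor n/3\rfloor}$.
\end{proof}

\subsection{Balanced edges}

With feedback, we cannot condition on $N_1$. We show instead that the derivative of the likelihood in $\theta$ is, up to a bounded error, a combination of its second derivatives in the environment. Integration by parts then moves those derivatives onto the prior.

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Take the symmetric choice of $S$. Fix $T<\infty$ and condition on a path $N_0\in\cG_R$. Constants may depend on $R$, but not on $T$, $\theta$ or $\xi$. Let the index $a$ also record a node, so that $\psi_a$ is $\mathbb R^2$-valued, $\xi=\sum_a\zeta_a\psi_a$, and $\cP$ acts on each coordinate.

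\emph{Step 1: derivatives of the likelihood.} Let $p=p(\theta,\zeta)$ be the density of $(N_1,N_2)$ on $[0,T]$ with respect to unit-rate Poisson processes. Thus $\log p=\sum_i(\int\log\lambda_i\,dN_i-\int(\lambda_i-1)dt)$. For fixed data, $\lambda$ is affine in $\zeta$. Writing $\partial_a=\partial/\partial\zeta_a$, we have
\[
\partial_\theta\lambda=Su,\qquad\partial_a\lambda=(\Id-W_\theta\Phi)(Y\psi_a).
\]
Define martingales $\Xi_i$ by $d\Xi_i:=e^{t/2}\lambda_i^{-1}d\tN_i$. They are orthogonal, and $d\langle\Xi_i\rangle\le C\,dt$ by \eqref{eq:GR}. For a deterministic matrix kernel $\cK$, two applications of the It\^o isometry give
\begin{equation}\label{eq:J}
\mathcal J(\cK):=\iint_{s<t\le T}d\Xi(t)^\top\cK(t,s)\,d\Xi(s),\qquad\E\,\mathcal J(\cK)^2\le C\|\cK\|_{\mathrm{HS}}^2,
\end{equation}
where $\|\cdot\|_{\mathrm{HS}}$ is the $L^2$ norm on $[0,\infty)^2$. Let $h_a:=e^{-t/2}\partial_a\lambda$ and $\sigma_a(t):=\int_0^th_a^\top d\Xi$. Then $\partial_a\log p=\sigma_a(T)$ and $\partial_a\partial_b\log p=-[\sigma_a,\sigma_b]_T$. The product rule for semimartingales gives
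\begin{equation}\label{eq:second}
\partial_a\partial_bp/p=\mathcal J(h_a\otimes h_b+h_b\otimes h_a).
\end{equation}
Next, $\partial_\theta p/p=\int_0^Te^{-t/2}(Su)^\top d\Xi$, and by \eqref{eq:u},
\[
e^{-t/2}u(t)=\int_{[0,t)}e^{-(\Gamma+\frac12\Id)(t-s)}\operatorname{diag}\big(e^{-s}\lambda(s)\big)\,d\Xi(s).
\]
Since $\E|u(s)|^2\le Ce^s$, \eqref{eq:GR} gives $\E(e^{-s}\lambda_i(s)-\frac25\Lambda)^2\le Ce^{-s/2}$. Using the isometry again, we obtain
\begin{equation}\label{eq:score}
\E\big(\partial_\theta p/p-\mathcal J(\cK)\big)^2\le C,\qquad\text{where}\quad\cK(t,s):=\tfrac25\Lambda\,Se^{-(\Gamma+\frac12\Id)|t-s|}.
\end{equation}
The rows $t\mapsto\cK(t,\cdot)$ are bounded and Lipschitz in $L^2$. Because $S$ is symmetric and commutes with $\Gamma$, the kernel $\cK$ defines a self-adjoint operator. This is the only place where balance is used.

\emph{Step 2: approximating $\cK$.} We have $h_a=\cA(e^{t/2}\psi_a)$, where $\cA$ first multiplies by $e^{-t}Y(t)$ and then applies $e^{-t/2}(\Id-W_\theta\Phi)e^{t/2}$. The multiplier is Lipschitz and is bounded above and below. The second operator is the identity minus causal convolution with $W_\theta e^{-3x/2}$. Its inverse is the identity plus causal convolution with $W_\theta e^{-(\Gamma+\frac12\Id)x}$. Hence $\cA$ and $\cA^{-1}$ are bounded on $L^2$, on bounded functions, and on bounded Lipschitz functions, including Hilbert-valued ones.

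It follows that $\cK_0:=\cA^{-1}\cK(\cA^{-1})^*$ is self-adjoint, has a bounded kernel, and has rows that are bounded and Lipschitz in $L^2$. Lemma~\ref{lem:mask}(iv), with $\gamma=1$, $k_1=1$ and infinite horizon, gives $\|(\Id-\cP)\cK_0\|_{\mathrm{HS}}\le C$. Since
\[
\cK_0-\cP\cK_0\cP^*=(\Id-\cP)\cK_0+\cP\big((\Id-\cP)\cK_0\big)^*,
\]
part (iii) of that lemma yields $\|\cK-\cA\cP\cK_0\cP^*\cA^*\|_{\mathrm{HS}}\le C$. Moreover,
\[
\cA\cP\cK_0\cP^*\cA^*=\sum_{a,b}c_{ab}\,h_a\otimes h_b,\qquad c_{ab}:=(c_a\otimes c_b)(\cK_0)=c_{ba}.
\]
By part (ii), $\sum|c_{ab}|\le C$, so the series converges uniformly on $[0,T]^2$. The $c_{ab}$ do not depend on $\zeta$. Combining \eqref{eq:J}, \eqref{eq:second} and \eqref{eq:score} gives
\[
\Big\|\partial_\theta p-\frac12\sum_{a,b}c_{ab}\,\partial_a\partial_bp\Big\|_1\le C,
\]
where $\|\cdot\|_1$ is the $L^1$ norm over the data.

\emph{Step 3: averaging over the prior.} Both $\pi$ and $\pi'$ vanish at $\pm1$, and $\|p\|_1=1$. Integration by parts in $\zeta_a$ and $\zeta_b$ therefore gives $\|\E_\zeta\partial_a\partial_bp\|_1\le\max\{\|\pi'\|_1^2,\|\pi''\|_1\}$. Hence $\|\E_\zeta\partial_\theta p\|_1\le C$. Integrating in $\theta$ and averaging over $N_0$, we find
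\[
\mathrm{TV}(P_\theta^T,P_0^T)\le\p(\cG_R^c)+C_R\theta.
\]
The bound is uniform in $T$, so it also holds for $T=\infty$. Let $\theta\to0$ and then $R\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The Carleman sum $I(T)$ determines, up to constant factors, what one outbreak reveals about a Hawkes network in a changing environment. Its convergence or divergence decides whether the network can be learned at all, and edges without net flow can escape detection in either case.

Our constants do not match, so the exponent in the analytic recovery time $n^{\Theta(1)}$ remains open. It would also be useful to find the corresponding threshold for polynomial growth and finite smoothness, and to treat finite populations in which the outbreak eventually ends.

\appendices

\section{Analysis of one window: Proofs of Lemmas \ref{lem:good}--\ref{lem:mom}}\label{app:upper}

We use the following consequence of the time-change theorem. For an interval $H$ with deterministic left endpoint $t$, and for $\beta,x>0$,
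\begin{equation}\label{eq:poisson}
\p\Big(\int_H\lambda_i\ge x\ \text{ and }\ \Big|N_i(H)-\int_H\lambda_i\Big|>\beta\int_H\lambda_i\ \Big|\ \cF_t\Big)\le\frac{C}{\beta^2x}.
\end{equation}
Indeed, $N_i(H)$ is a unit-rate Poisson process evaluated at $\int_H\lambda_i$. Kolmogorov's inequality, applied on each range $[2^rx,2^{r+1}x]$, gives the bound.

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Apply Assumptions~\ref{as:out} and~\ref{as:flow} with $t_0=I(T)$. This gives the first, second and last conditions for goodness. It also shows that $\int_{k-1}^k\lambda_i(t)dt$ is at least $e^{(k-1)/\kappa}$ and is within a factor $\kappa$ of $\lambda_i(t_J)$. By \eqref{eq:poisson}, the probability that these facts hold while the third condition fails for a given $i$ and $k$ is at most $Ce^{-k/\kappa}$.

Finally, $\E\lambda_i(t)\le L+L\max_j\E N_j[0,t)$, so $\E N_i[0,t]\le e^{Lt}$. By Markov's inequality, $N_i[0,k+1]>e^{3Lk}$ has probability at most $e^{-Lk}$. Sum these bounds over $i$ and $k\ge I(T)$.
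\end{proof}

For the rest of this appendix, condition on $\cF_{t_J}$ with $J$ good, and assume $4L\kappa c_0\le1$. Set $H(t,s):=(w_{ij}\phi_{ij}(t,s))_{i,j}$. Let $\nu(t):=\mu(t)+\int_{[0,t_J)}H(t,s)dN(s)$ be the rate due to the baseline and to events before the window. On $J$,
\begin{equation}\label{eq:volterra}
m(t)=\nu(t)+\int_{t_J}^tH(t,s)m(s)\,ds.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:trend}]
Put $E:=2Le^{3Lk}$. Assumption~\ref{as:smooth} and goodness give $|\nu_i^{(r)}|\le EL^rM_r$. Let $y_r:=\max_i\sup_J|m_i^{(r)}|/M_r$. From \eqref{eq:volterra}, $y_0\le E+L\ell y_0$, so $y_0\le2E$. With $H_p(t):=(\partial_t^pH)(t,t)$, differentiating \eqref{eq:volterra} gives
\[
m^{(r)}=\nu^{(r)}+\int_{t_J}^t\partial_t^rH(t,s)m(s)\,ds+\sum_{p+q+z=r-1}\binom{q+z}{z}H_p^{(q)}m^{(z)}.
\]
The absolute row sums of $H_p^{(q)}$ are at most $2^qL^{p+q+1}M_{p+q}$. By \eqref{eq:M}, $\binom{q+z}{z}M_{p+q}M_z\le M_r$. Therefore
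\[
y_r\le2EL^r+\sum_{z<r}(2L)^{r-z}y_z,
\]
and induction gives $y_r\le2E(4L)^r$.

Since $M_k/k!\le(\omega_k/k)^k$ and $\ell\omega_k/k\le c_0$, the Taylor polynomial of $m_i$ of degree $k-1$ has error at most
\[
y_kM_k\ell^k/k!\le4Le^{3Lk}(4Lc_0)^k.
\]
This is at most $1$ if $c_0\le e^{-3L}/(16L^2)$. Since $\E X_{i,d}=\int_Jp_dm_i$, the last claim follows from Bessel's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Write $\lambda=(\lambda_l(t_J))_l$. Goodness gives $W\lambda\le L\kappa\lambda$. Assumption~\ref{as:reg} gives $e^{-L\ell}\lambda\le\nu(t)\le e^{L\ell}\lambda$ on $J$. Iterating \eqref{eq:volterra}, we obtain
\begin{equation}\label{eq:mclose}
|m_l(t)-\lambda_l|\le C\ell\lambda_l\qquad(t\in J).
\end{equation}
Since $\E U_i=\int_JKm_i$, the bound on $\E U_i$ follows from \eqref{eq:K}.

\emph{Linear statistics.} Let $R(t,s)=H(t,s)+\int_s^tH(t,x)R(x,s)dx$ be the resolvent on $J$. Then $R(s,s)=W$ and $\lambda(t)-m(t)=\int_{[t_J,t)}R(t,s)d\tN(s)$. Set $Q:=\sum_{r\ge0}(2\ell W)^r$. We have $0\le R\le WQ$, $Q\lambda\le2\lambda$ and $Q\mathbf1\le2\cdot\mathbf1$. Differentiating the resolvent equation twice shows that $R$, $|\partial_tR|$ and $|\partial_t^2R|$ are at most $\Theta:=C(W+W^2+W^3)Q$. The entries of $\Theta$ are bounded and $\Theta\lambda\le C\lambda$. Hence
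\begin{equation}\label{eq:Theta}
\sum_l\Theta_{il}^2\lambda_l\le C\lambda_i,\qquad\sum_l\Theta_{il}\Theta_{jl}\lambda_l\le C\rho,\qquad\Theta_{ji}\lambda_i+\Theta_{ij}\lambda_j\le C\rho.
\end{equation}
The second bound follows from the first by Cauchy--Schwarz. For the third, note that $(\Theta_{ji}\lambda_i)^2\le C\lambda_i\cdot C\lambda_j$.

For a bounded function $f$ on $J$,
\[
\int_Jf\,dN_i-\int_Jfm_i=\sum_l\int_J\big(\mathbf1_{l=i}f+R_{il}^*f\big)d\tN_l,\qquad R_{il}^*f(s):=\int_s^{t_J+\ell}f(t)R_{il}(t,s)\,dt.
\]
The It\^o isometry, \eqref{eq:mclose} and \eqref{eq:Theta} give
\begin{equation}\label{eq:linvar}
\Var\int_Jf\,dN_i\le C\lambda_i\|f\|_2^2.
\end{equation}
We have $\|p_d\|_\infty^2=(2d+1)/\ell$, so $\|K\|_\infty\le Ck$ by \eqref{eq:q}. With \eqref{eq:K} and \eqref{eq:linvar}, this bounds $\Var U_i$.

\emph{Mean of the area.} Let $k\le d\le2k$. By \eqref{eq:q}, both $q_d$ and $\bar q_d(t):=\int_{t_J}^tq_d$ vanish at the two ends of $J$. Also $\|q_d\|_2\le C\epsilon$ and $\|\bar q_d\|_2\le C\epsilon^2$. Two integrations by parts give
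\[
R_{il}^*p_d(s)=-w_{il}q_d(s)+\bar q_d(s)\,\partial_tR_{il}(s,s)+\int_s^{t_J+\ell}\bar q_d(t)\,\partial_t^2R_{il}(t,s)\,dt.
\]
Thus $\|R_{il}^*p_d+w_{il}q_d\|_2\le C\epsilon^2\Theta_{il}$. For $i\ne j$, the isometry and \eqref{eq:Theta} now give
\[
\Cov(X_{i,d},X_{j,d'})=-w_{ji}\int_Jp_dq_{d'}m_i-w_{ij}\int_Jq_dp_{d'}m_j+O(\epsilon^2\rho).
\]
Sum this over the $2k$ terms of $\Delta_{ij}$. By Lemma~\ref{lem:trend}, the products of means contribute at most $2$. Therefore
\[
\E\Delta_{ij}=w_{ji}\int_JKm_i-w_{ij}\int_JKm_j+O(k\epsilon^2\rho+1).
\]
Here $k\epsilon^2=\epsilon\ell$. Usability gives $\ell\ge c_0/(2k)$, while $\rho\ge e^{k/\kappa}$. So $\epsilon\ell\rho\ge1$ for large $k$, and the bound on the mean follows.

\emph{Fourth cumulants.} On $J$, the process is a Poisson cluster process with immigration rates $\nu_l$ \cite{oakes}. Let $Z_i$ be the number of $i$-events in $J$ in a cluster, and let $\E_l$ denote expectation for a root of type $l$. The cluster is dominated by a branching process in which a type-$l$ individual has $\mathrm{Poi}(\ell w_{l'l})$ children of type $l'$.

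For this branching process cut off after generation $g$, let $z^{(g)}_l:=\E_le^{Z_i/2}-1$, and put $z^{(-1)}=0$. Then
\[
z_l^{(g+1)}=\exp\big(\tfrac12\mathbf1_{l=i}+\ell(z^{(g)}W)_l\big)-1.
\]
If $z_l^{(g)}\le Q_{il}$ for all $l$, the exponent is at most $\frac12+2L\ell\le1$. Since $e^x-1\le2x$ on $[0,1]$, we get $z_l^{(g+1)}\le\mathbf1_{l=i}+2\ell(QW)_{il}=Q_{il}$. By induction and monotone convergence, $\E_lZ_i^4\le CQ_{il}$.

A joint cumulant of linear statistics of a Poisson cluster process is the integral, against the immigration rate, of the corresponding mixed moment of one cluster. Cauchy--Schwarz and $Q\lambda\le2\lambda$ therefore give
\[
\big|\operatorname{cum}(X_{i,d_1},X_{j,d_2},X_{i,d_3},X_{j,d_4})\big|\le C\frac{k^2}{\ell^2}\sum_l\ell\lambda_l\sqrt{Q_{il}Q_{jl}}\le\frac{Ck^2\rho}{\ell}.
\]

\emph{Variance of the area.} Write $\Delta_{ij}=X_i^\top\mathsf DX_j$, where $\mathsf D$ has $2k$ nonzero entries $\pm1$ and operator norm at most $2$. Let $\Sigma_{ij}$ be the cross-covariance matrix of $X_i$ and $X_j$. By \eqref{eq:linvar}, $\|\Sigma_{ii}\|\le C\lambda_i$ and $\|\Sigma_{ij}\|\le C\rho$. If both vectors are centered, the variance of the form is
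\[
\operatorname{tr}(\Sigma_{ii}\mathsf D\Sigma_{jj}\mathsf D^\top)+\operatorname{tr}(\mathsf D\Sigma_{ji}\mathsf D\Sigma_{ji})
\]
plus a signed sum of $4k^2$ fourth cumulants. This is at most $Ck\rho^2+Ck^4\rho/\ell\le Ck\rho^2$ for large $k$. By Lemma~\ref{lem:trend} and \eqref{eq:linvar}, the terms that involve the means have variance at most $C(\lambda_i+\lambda_j)\le C\rho^2$.
\end{proof}

\section{The random environment: Proof of Lemma \ref{lem:mask}}\label{app:mask}

\emph{Frequencies.} Let $\Omega(x):=\inf_{p\ge1}(e^xM_p)^{1/p}$ and $n_k:=\lceil\Omega(k/20)\rceil$. Since $M_p\ge p!$ and $e^xp!\ge x^p$, we have $\Omega(x)\ge\max\{1,x\}$. Hence
\begin{equation}\label{eq:nk}
n_k\ge k/20,\qquad n_k^p\le2^pe^{k/20}M_p\quad(p\ge0).
\end{equation}
The function $\Omega$ is the inverse of $\mathcal W(y):=\sup_{p\ge0}\log(y^p/M_p)=\sum_{p\ge1}\log^+(y/\omega_p)$ on $y\ge\omega_1$. Substituting $x=\mathcal W(y)$ gives
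\[
\int_0^X\frac{dx}{\Omega(x)}=\sum_{p:\,\omega_p<\Omega(X)}\int_{\omega_p}^{\Omega(X)}\frac{dy}{y^2}\le\sum_{p:\,\mathcal W(\omega_p)\le X}\frac1{\omega_p}.
\]
For $q\le p$ we have $\omega_p/\omega_q\ge p/q$, so $\mathcal W(\omega_p)\ge\log(p^p/p!)\ge(p-1)\log2$. For $X=T/20$, the last sum therefore involves only $p\le T$. As $\Omega$ is increasing,
\begin{equation}\label{eq:sumnk}
\sum_{k\le T}\frac1{n_k}\le20\,I(T),\qquad\sum_{k\ge1}\frac1{n_k^2}\le C.
\end{equation}

\emph{Construction.} Let $g_k$ be the probability density proportional to $(\sin(n_kx)/(n_kx))^4e^{-x^2}$. Its normalizing factor is at most $Cn_k$, so
\begin{equation}\label{eq:gk}
\int g_k(x)\,e^{2|x|}(1+n_k|x|)\,dx\le C.
\end{equation}
The first factor of $g_k$ is the characteristic function of a distribution on $[-4n_k,4n_k]$, so its $p$th derivative is at most $(4n_k)^p$. By Cauchy's estimate, the $p$th derivative of $e^{-x^2}$ is at most $e\,p!$. The Leibniz rule, \eqref{eq:M} and \eqref{eq:nk} give $|g_k^{(p)}|\le Ce^{k/10}8^pM_p$.

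Tile $[k-1,k+1]$ by $2n_k$ intervals $J_a$ of length $1/n_k$. These are the indices of level $k$. With $\chi_k(t):=(1-|t-k|)_+$, define
\[
\psi_a:=\eta_1e^{-k/4}\,g_k*\mathbf1_{J_a},\qquad c_a(f):=\eta_1^{-1}e^{k/4}n_k\int_{J_a}\chi_k(s)e^{-s/2}f(s)\,ds.
\]
At level $k$, the derivative bound gives $\sum_a|\psi_a^{(p)}|\le C\eta_1e^{-3k/20}8^pM_p$, and \eqref{eq:gk} gives $\sum_a\psi_a(t)\le C\eta_1e^{-k/4}e^{-2|t-k|}$. Summing over $k$ proves (i) when $\eta_1$ is small. Also $\sum_{k(a)=k}c_a(1)\le Cn_ke^{-k/4}\le Ce^{-k/5}$, which is (ii).

\emph{Approximation.} Let $\Pi_k$ denote averaging over the intervals of level $k$, and put $f_k:=\chi_ke^{-(t-k)/2}f$. Then $\cP_kf=e^{(t-k)/2}\,g_k*\Pi_kf_k$. Young's inequality and \eqref{eq:gk} give $\|e^{|t-k|}\cP_kf\|_2\le C\|\chi_kf\|_2$. Cauchy--Schwarz in $k$ then proves (iii).

Under the hypothesis of (iv), $f_k$ is $\gamma$-H\"older on $\mathbb R$ with constant $C$. Therefore
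\[
\|f_k(t)-\Pi_kf_k(t-x)\|\le Cn_k^{-\gamma}(1+n_k|x|),
\]
and the left side vanishes unless $|x|\ge|t-k|-1$. Integrating against $g_k$ and using \eqref{eq:gk} gives
\[
\|\chi_kf(t)-\cP_kf(t)\|\le Cn_k^{-\gamma}e^{-|t-k|}.
\]
The functions $\chi_{k_1},\dots,\chi_T$ sum to $1$ on $[k_1,T]$. By Cauchy--Schwarz in $k$, the integral in (iv) is at most $Ck_1+C\sum_{k\le T}n_k^{-2\gamma}$. Now apply \eqref{eq:sumnk}. \qed

\section{The three-node network: Proof of Lemma \ref{lem:gadget}}\label{app:gadget}

\emph{Baselines and kernels.} Let $s_i\in[1/2,5/8]$ be the $i$th row sum of $W_\theta$. Write $x=t-s$ and $g(x):=e^{-x/4}-e^{-x}$. Expanding \eqref{eq:gadget} gives $\nu_i=\mu_i+\frac14\int\phi_{i0}(t,s)dN_0(s)$, where
\begin{align*}
\mu_i(t)&=1-s_i(1-e^{-t})+(\xi-W_\theta\Phi\xi)_i(t),\\
\phi_{i0}(t,s)&=\Big(1-\frac{4s_i}3\Big)e^{-x/4}+\frac{4s_i}3e^{-x}+4\Big(\xi(t)g(x)-W_\theta\int_s^te^{-(t-y)}\xi(y)g(y-s)\,dy\Big)_i.
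\end{align*}
Here $1-4s_i/3\ge1/6$. The last term of $\phi_{i0}$ vanishes at $t=s$. By Lemma~\ref{lem:mask}(i), both it and its $t$-derivative are $O(\eta_0e^{-x/4})$. For small $\eta_0$, it follows that $\mu_i\ge1/4$, and that $\phi_{i0}$ and $-\partial_t\phi_{i0}$ lie between $ce^{-x/4}$ and $Ce^{-x/4}$. This gives Assumption~\ref{as:reg}, monotonicity, and $\nu_i\ge c(1+Z)\ge cY$. For pairs with zero weight we use the kernel $e^{-x}$.

Each integral above is a linear combination of functions $G(t,s)=\int_s^te^{-(t-y)}\xi_j(y)e^{-b(y-s)}dy$ with $b\in\{0,\frac14,1\}$. These are bounded and satisfy
\[
\partial_tG=-G+\xi_j(t)e^{-bx},\qquad\partial_sG=bG-\xi_j(s)e^{-x}.
\]
Assumption~\ref{as:smooth} follows by induction from Lemma~\ref{lem:mask}(i) and the Leibniz rule.

\emph{The source.} Let $V:=1+A$. Then $\lambda_0=2V-1$ and $dV=V\,dt+d\tN_0$. Given $\cF_s$, the martingale $e^{-(t-s)}V(t)$, $t\ge s$, has variance at most $2V(s)$. The generator of $V$, applied to $1/V$, gives
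\[
\frac{V-1}{V^2}-\frac{2V-1}{V(V+1)}=-\frac{V^2-V+1}{V^2(V+1)}\le-\frac1{3V}.
\]
So $\E[1/V(s)]\le e^{-s/3}$. By Kolmogorov's inequality,
\begin{equation}\label{eq:V}
\p\Big(\tfrac12\le\frac{V(t)}{e^{t-s}V(s)}\le\tfrac32\ \text{ for all }t\ge s\Big)\ge1-8e^{-s/3}.
\end{equation}
In particular, $\Lambda:=\lim e^{-t}V(t)$ is almost surely positive and finite. Doob's inequality gives $\E\sup_{t\ge k}(e^{-t}V(t)-\Lambda)^2\le Ce^{-k}$. The Borel--Cantelli lemma then shows that $\p(\cG_R)\to1$.

We have $Y\ge1$ and $Y(t)=1+\frac34\int_0^te^{-(t-y)/4}A(y)dy$. On $\cG_R$, this gives $Y=\frac35\Lambda e^t+O(e^{3t/4})$ and $Z=\frac85\Lambda e^t+O(e^{3t/4})$. Together with $|\xi_i(t)|\le\eta_0e^{-t/4}$ and $\nu_i\ge cY$, these facts prove \eqref{eq:GR}.

\emph{The outbreak condition.} By enlarging $\kappa$, we may assume that $t_0$ is large. Put $s=t_0/3$. Outside an event of probability $Ce^{-ct_0}$, the following all hold:
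\begin{itemize}
\item the event in \eqref{eq:V};
\item $Y(s)\le e^{2s}$, by Markov's inequality and $\E Y(s)\le Ce^s$;
\item $|u(t)|\le e^{3t/5}$ for all $t\ge t_0$, since \eqref{eq:u} and Doob's inequality give $\E\sup_{[k,k+1]}|u|^2\le Ce^k$.
\end{itemize}
For $t\ge t_0$ we then have $V(t)\ge\frac12e^{2t/3}$ and $Y(t)\le Y(s)+CV(t)\le CV(t)$. Hence $cV\le m_i\le CV$, and $u$ is negligible compared with $V$. All three rates are thus within constant factors of $e^{t-s}V(s)$, which proves Assumption~\ref{as:out}. \qed

\section{Supercritical networks: Proof of Proposition \ref{prop:out}}\label{app:prop}

Here constants may depend on the network, $\tau$ and $\eta$. Divide time into rounds of length $\tau$, and divide each round into cells of a small length $\delta$. Let $z_r$ be the minimum of $N_i(\text{cell})/\delta$ over all nodes and all cells of round $r$.

Suppose that each of the last $\tau/\delta$ cells contains at least $z\delta$ events of each node. The kernels are Lipschitz in $s$, so for small $\delta$ every rate is at least $(1+\eta/2)z$ throughout the next cell. Apply \eqref{eq:poisson} to one cell after another. Given the past, this shows that $z_{r+1}\ge(1+\eta/4)z_r$ except with probability $C/z_r$. Also, for each fixed $z_*$, the lower bound on the baselines ensures that $z_{r+1}\ge4z_*$ with conditional probability bounded away from zero.

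Let $\Psi(z):=\max\{z,z_*\}^{-1/2}$, with $z_*$ large. The first fact applies when $z_r\ge z_*$, and the second when $z_r<z_*$. In both cases $\E[\Psi(z_{r+1})\mid\text{past}]\le(1-c)\Psi(z_r)$. Markov's inequality and a union bound show that $z_r\ge e^{cr}$ for all $r\ge r_0$, except with probability $Ce^{-cr_0}$. Every rate in round $r+1$ is at least $cz_r$, which gives exponential growth. By \eqref{eq:poisson}, outside an event of probability $Ce^{-ct_0}$, every cell count after time $t_0/2$ is also within a factor $2$ of its integrated rate.

Work on this event, and let $\lambda_{\max}:=\max_i\lambda_i$. For a cell starting at $t\ge t_0/2$, we have three bounds.
\begin{itemize}
\item By Assumption~\ref{as:reg}, $\lambda_i(t+x)\ge e^{-Lx}\lambda_i(t)$ for all $x\ge0$.
\item The supremum $y$ of $\lambda_{\max}$ over the cell satisfies $y\le e^{L\delta}\lambda_{\max}(t)+2L\delta y$. For small $\delta$, this gives $y\le C\lambda_{\max}(t)$.
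\item If $w_{ji}>0$, then $\lambda_j(t+\delta)\ge w_{ji}e^{-L\delta}N_i(\text{cell})\ge c\lambda_i(t)$.
\end{itemize}
By irreducibility, every rate at time $t+n\delta$ is at least $c\lambda_{\max}(t)$. With the first two bounds, this shows that all rates at times within distance $2$ of each other are comparable after time $t_0$, provided $t_0$ is large. Enlarging $\kappa$ covers the remaining values of $t_0$. \qed

\end{document}
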